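# Synthetic Treatment Groups without the Conditional Mixture Assumption: Sharp Bounds and Root-n Normal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean treated outcome in a target population that has only control data, using several randomized trials run elsewhere. Zhang, Liu and Zhang (2023) identify this mean and state a root-n normal limit under two assumptions: a transition mechanism is invariant, and the target control distribution is an exact mixture of the source control distributions. We remove the second assumption. We derive the sharp bounds and show that, when the outcome noise has full support, they coincide if and only if the mixture assumption holds. We then construct root-n asymptotically normal bound estimators from the saddle point of an empirical game. No rank, uniqueness, margin or curvature condition is needed. The estimated bounds are valid when the mechanism is smooth, and they are sharp when one saddle point is smooth. With discrete covariates, full-support noise and analytic control densities, we obtain root-n normal inference on the sharp bounds for an arbitrary mechanism. If "analytic" is weakened to "infinitely differentiable", no root-n consistent estimator exists.

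## 1 Introduction

A treatment is often tested in a few populations and then considered for another one, where only untreated outcomes have been recorded. Standard transport methods assume that, given the covariates, mean outcomes or mean effects agree across populations. This can fail when the populations differ in unmeasured ways.

Zhang, Liu and Zhang [1] proposed an alternative. They assume that the regression of the treated outcome on the control outcome and the covariates is common to all populations. They call this regression the counterfactual expectation transition mechanism (CETM). They also assume that, at every covariate value, the target control distribution is a weighted combination of the source control distributions. Their Theorem 2 identifies the target mean, and their Theorem 5 states that a weighted estimator is asymptotically normal.

For a continuous outcome the mixture assumption is severe, because finitely many weights must reproduce a whole distribution. It already fails when the populations are distinct members of a one-parameter exponential family of densities. We show that root-n normal inference is possible without it. Our results are as follows.

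- Under the invariance of the CETM alone, the identified set is an interval whose endpoints are values of convex–concave games (Theorem 1).
- The identification theorem of [1] has a converse. Under a lower bound on the noise density, the width of the interval is comparable to the $L^1$ error of the best mixture (Theorem 2).
- A two-step estimator of the bounds is root-n asymptotically normal whether or not the mixture assumption holds. If it holds and the weights and the CETM are smooth, the estimator is centered at the target mean itself (Theorem 3 and Proposition 4).
- With discrete covariates and analytic control densities, the required regularity is automatic, and the CETM may be any measurable function. Infinite differentiability is not enough (Theorems 5–7).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats identification, and Sections 5 and 6 treat inference. All proofs are in the appendices.

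## 2 Related Work

Cinelli and Pearl [2] transport effects on binary outcomes through invariant transition probabilities. Wu and Mao [3] treat categorical outcomes under a rank condition that needs at least as many trials as categories. Zhou [4] proves asymptotic normality with aggregate trial data under a mixture or an affine assumption, together with a rank condition. These inference results concern point-identified models. Gechter [5] derives bounds from copula restrictions.

Our identification problem is a form of ecological regression, with the population label as an excluded variable. Cross and Manski [6] solved it for finitely supported regressors, and Molinari and Peski [7] extended the basic bounds to general regressors. D'Haultfœuille, Gaillac and Maurel [8] use the convex order and Strassen's theorem for partially linear regressions. The first part of Theorem 1 applies their idea to our setting. Convex functions as multipliers for convex-order constraints appear, for example, in [9]. Our main contribution is inference when the outcome is continuous and the regression is infinite dimensional.

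Under the mixture assumption, the target mean is a linear functional of an inverse problem of the type studied by Kallus et al. [10] and Bennett et al. [11]. That theory requires a solution of the dual equation, which here is exactly the mixture assumption.

Ji, Lei and Spector [12] evaluate estimated dual variables on a held-out sample to bound functionals of two potential outcomes. In our problem both a primal and a dual variable must be learned. The in-sample value of such a game generally has a non-normal limit when solutions are not unique [13]. For a single optimizer, Luedtke and van der Laan [14] restore normality by out-of-sample evaluation, and Luedtke and Chambaz [15] show that the regret is $o_p(n^{-1/2})$ over Donsker classes. Lemma 8 below is a two-player version of the latter fact. Voronin [16] obtains normal inference by sample splitting for finite-dimensional linear programs.

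## 3 Preliminaries

### 3.1 Problem Setup

We observe independent copies of $Z=(D,A,X,Y)$ with law $P$. The label $D=0$ marks the target, and $D=1,\dots,N$ marks the trials. The treatment is $A\in\{0,1\}$, the covariate is $X\in\mathbb R^d$, and $Y=Y(A)$. Both potential outcomes lie in $[0,1]$.

All target units have $A=0$. In trial $i$, treatment is independent of the potential outcomes given $X$. It is assigned with a known probability $e_i(X)$ that is bounded away from 0 and 1. The parameter is
$$\theta_0=\mathbb E[Y(1)\mid D=0].$$

Write $I=1\{D=0\}$, $\rho=\Pr(D=0)$ and $\pi_i(x)=\Pr(D=i\mid X=x)$. We assume $\pi_i(X)>0$ almost surely for $i=0,\dots,N$. Let $P_i^x$ and $Q_i^x$ be the laws of $Y(0)$ and $Y(1)$ given $X=x$ and $D=i$. All of them are identified except $Q_0^x$. We write $P_i^xf$ for $\int f(y,x)P_i^x(dy)$, and likewise for $Q_i^x$.

### 3.2 Assumptions and Results of Previous Work

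The two assumptions of [1] are the following.

**Assumption 1 (Invariance of the CETM).** There is a measurable $m_0$ with values in $[0,1]$ such that $\mathbb E[Y(1)\mid Y(0),X,D]=m_0(Y(0),X)$ almost surely.

**Assumption 2 (Conditional mixture).** For almost every $x$ there are real weights $w_i(x)$ with $P_0^x=\sum_{i=1}^Nw_i(x)P_i^x$.

Together they give $\theta_0=\mathbb E[\sum_iw_i(X)g_i(X)\mid D=0]$, where $g_i(x)$ is the mean of $Q_i^x$. Theorem 5 of [1] adds high-level sieve conditions and concludes that a plug-in estimator is asymptotically normal.

The variance in that theorem needs care. Its adjustment for the estimated weights is proportional to the gradient of the population discrepancy, which is identically zero at the true weights. The sampling noise of the control outcomes therefore never enters.

For example, let $X$ be constant and $Y(1)=Y(0)$. Take two sources with outcomes identically $1$ and $-1$, and a target in which these two values are equally likely. With fixed ridge parameters, the estimator of [1] equals the target sample mean up to $O_p(1/n)$, but the variance formula gives zero. The high-level conditions must therefore fail in this example. We do not use that theorem, and our standard errors include the control noise.

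## 4 Identification Without the Conditional Mixture Assumption

### 4.1 The Sharp Bounds

The *identified set* consists of the values of $\theta_0$ over all laws of $(D,A,X,Y(0),Y(1))$ that obey Section 3.1 and Assumption 1 and induce $P$.

Let $\mathcal M_\infty$ be the set of measurable functions $m(y,x)$ with values in $[0,1]$, with the norm $\|m\|_2^2=\mathbb E[(1-A)m(Y,X)^2]$. Let $\mathcal C$ be the set of $m\in\mathcal M_\infty$ such that, for almost every $x$,
$$P_i^x\gamma(m)\le Q_i^x\gamma\qquad\text{for } i=1,\dots,N\text{ and all continuous convex }\gamma. \tag{1}$$
It is enough to check (1) for $\gamma(t)=\pm t$ and for $\gamma(t)=(t-c)_+$ with rational $c$.

The multipliers for these constraints are convex functions. Let $\Phi_\infty$ be the set of measurable $\phi=(\phi_1,\dots,\phi_N)$ such that each $\phi_i(\cdot,x)$ is convex on $[0,1]$, vanishes at 0, and is Lipschitz uniformly in $x$. Define the score
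$$\psi(Z;\phi,m)=I\,m(Y,X)+\sum_{i=1}^N1\{D=i\}\left\{\frac{A\,\phi_i(Y,X)}{e_i(X)}-\frac{(1-A)\,\phi_i(m(Y,X),X)}{1-e_i(X)}\right\}. \tag{2}$$
Its mean is
$$\Psi(\phi,m)=\mathbb E\Big[\pi_0(X)P_0^Xm+\sum_{i=1}^N\pi_i(X)\{Q_i^X\phi_i-P_i^X\phi_i(m)\}\Big],$$
which is affine in $\phi$ and concave in $m$. We call this the *upper game*. The *lower game* replaces the first term of (2) by $I\{1-m(Y,X)\}$.

**Theorem 1.** Under Assumption 1, the identified set is the closed interval
$$[L,U]=\{\mathbb E[m(Y,X)\mid D=0]:m\in\mathcal C\}.$$
Moreover,
$$\rho U=\max_{m\in\mathcal M_\infty}\inf_{\phi\in\Phi_\infty}\Psi(\phi,m)=\inf_{\phi\in\Phi_\infty}\max_{m\in\mathcal M_\infty}\Psi(\phi,m), \tag{3}$$
and the value of the lower game is $\rho(1-L)$.

A *saddle point* of (3) is a pair $(\phi^*,m^*)$ such that $\Psi(\phi^*,m)\le\rho U\le\Psi(\phi,m^*)$ for all $\phi$ and $m$. The synthetic treatment group of [1] corresponds to the linear multiplier
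$$\phi_i^w(t,x)=t\,w_i(x)\,\pi_0(x)/\pi_i(x).$$
A general multiplier has a slope that varies with $t$. It acts as a weight that depends on the outcome level as well as on the covariate.

**Example 1.** Let $N=1$ and $X\in[0,1]^d$. Suppose that $\pi_0/\pi_1$ and the densities of $P_0^x$, $P_1^x$ and $Q_1^x$ are positive and jointly smooth. Suppose also that $\lambda=dP_0^x/dP_1^x$ is increasing in $y$, so that Assumption 2 fails. Let $F$ and $G$ be the distribution functions of $P_1^x$ and $Q_1^x$, and put
$$m^*=G^{-1}\circ F,\qquad \partial_t\phi^*=(\pi_0/\pi_1)\,\lambda\circ F^{-1}\circ G .$$
Then $m^*$ satisfies (1) with equality, and it solves the pointwise first-order condition for maximizing $\Psi(\phi^*,\cdot)$. Hence $(\phi^*,m^*)$ is a smooth saddle point, and $U$ is the changes-in-changes formula of Athey and Imbens [17]. The lower bound is attained in the same way by $G^{-1}\circ(1-F)$.

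### 4.2 The Necessity of the Mixture Assumption

The converse needs the treated outcome to be noisy given the control outcome.

**Assumption 3 (Full support).** Almost surely, the conditional law of $Y(1)$ given $(Y(0),X,D)$ has support $[0,1]$.

Let $\|\cdot\|_1$ be the total variation norm of a signed measure, and define the mixture error
$$\kappa=\mathbb E\Big[\min_{w\in\mathbb R^N}\Big\|P_0^X-\sum_iw_iP_i^X\Big\|_1\ \Big|\ D=0\Big].$$

**Theorem 2.** Let Assumption 1 hold.

1. We always have $U-L\le\kappa$.
2. Under Assumption 3, $L=U$ if and only if Assumption 2 holds.
3. If the conditional law of $Y(1)$ given $(Y(0),X,D)$ is at least $\epsilon$ times Lebesgue measure on $[0,1]$, then $U-L\ge\epsilon\kappa/2$.

Under Assumption 3, therefore, no weaker condition on the observed law can replace Assumption 2 in a point identification theorem. A more general inference theorem has to be about bounds.

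## 5 Inference by an Empirical Saddle Point

### 5.1 Two-step Estimation

We choose working classes $\Phi\subset\Phi_\infty$ and $\mathcal M\subset\mathcal M_\infty$.

**Assumption 4 (Working classes).** Both classes are convex. The class $\Phi$ is compact in the supremum norm, and its members share a Lipschitz constant in $t$. The class $\mathcal M$ is totally bounded in $\|\cdot\|_2$ and contains the constants 0 and 1. The scores of each game form a $P$-Donsker class.

Appendix B.1 checks that the following choices satisfy Assumption 4 for every $P$.

- **Continuous covariates.** For $X\in[0,1]^d$, intersect $\Phi_\infty$ and $\mathcal M_\infty$ with closed Hölder balls on $[0,1]^{d+1}$ of order $s>(d+1)/2$ and radius at least 1.
- **Discrete covariates.** If $X$ takes finitely many values, let $\Phi_j$ contain the multipliers that are $j$-Lipschitz in $t$. Let $\mathcal M_j$ contain the functions whose total variation in $y$ is at most $j$ for each $x$.

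Define the working bound $\bar U$ by
$$\rho\bar U=\min_{\phi\in\Phi}\sup_{m\in\mathcal M}\Psi(\phi,m),$$
and define $1-\bar L$ in the same way from the lower game.

Split the sample into two parts of size $n$, with empirical measures $\mathbb P_n$ and $\mathbb P_n'$. Put $\Psi_n(\phi,m)=\mathbb P_n\psi(\cdot\,;\phi,m)$.

*First step.* Find $(\hat\phi,\hat m)\in\Phi\times\mathcal M$ such that
$$\sup_{m\in\mathcal M}\Psi_n(\hat\phi,m)-\min_{\phi\in\Phi}\Psi_n(\phi,\hat m)\le1/n. \tag{4}$$
Such a pair exists by the minimax theorem, and any measurable choice will do.

*Second step.* With $\hat\psi=\psi(\cdot\,;\hat\phi,\hat m)$, set
$$\hat U=\frac{\mathbb P_n'\hat\psi}{\mathbb P_n'I},\qquad\hat\sigma_U^2=\frac{\mathbb P_n'(\hat\psi-\hat UI)^2}{(\mathbb P_n'I)^2}.$$
The same steps for the lower game give $1-\hat L$ and $\hat\sigma_L^2$.

### 5.2 Statistical Inference

Call a game *nondegenerate* if no minimizing $\phi\in\Phi$ has $\phi_D(Y,X)=0$ almost surely among treated units. This condition only serves to keep the variance away from zero.

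**Theorem 3.** Under Assumption 4, $\hat U-\bar U$ and $\hat L-\bar L$ are $O_p(n^{-1/2})$. If both games are nondegenerate, then $\hat\sigma_U$, $\hat\sigma_L$ and their reciprocals are $O_p(1)$, and
$$\frac{\sqrt n(\hat U-\bar U)}{\hat\sigma_U}\overset d\to N(0,1),\qquad\frac{\sqrt n(\hat L-\bar L)}{\hat\sigma_L}\overset d\to N(0,1). \tag{5}$$
Consequently the interval
$$\Big[\hat L-z_{1-\alpha/2}\frac{\hat\sigma_L}{\sqrt n},\ \hat U+z_{1-\alpha/2}\frac{\hat\sigma_U}{\sqrt n}\Big] \tag{6}$$
contains $[\bar L,\bar U]$ with asymptotic probability at least $1-\alpha$. Both games are nondegenerate if every $Q_i^x$, $i\ge1$, has support $[0,1]$ and $\bar L>0$, $\bar U<1$.

The source distributions may be linearly dependent, or may cross as $x$ varies. The pair $(\hat\phi,\hat m)$ need not converge. The next result relates the working bounds to the causal parameter.

**Proposition 4.** Let Assumptions 1 and 4 hold.

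1. *Validity.* If $m_0\in\mathcal M$, then $\bar L\le\theta_0\le\bar U$, whatever the class $\Phi$.
2. *The setting of [1].* If in addition Assumption 2 holds and $\pm\phi^w\in\Phi$ for some choice of weights, then $\bar L=\bar U=\theta_0$.
3. *Sharpness.* If $\Phi\times\mathcal M$ contains one saddle point of (3), then $\bar U=U$. The same holds for $L$.
4. *Approximation.* For the Hölder classes, suppose that $m_0\in\mathcal M$ and let the radius of $\Phi$ tend to infinity. Then $[\bar L,\bar U]$ decreases to $\{\mathbb E[m\mid D=0]:m\in\mathcal C\cap\mathcal M\}$. This is the identified set when the CETM is known to lie in $\mathcal M$.

By part 1, the interval (6) is a valid confidence interval for $\theta_0$ without Assumption 2. By part 2, when Assumption 2 does hold, (5) is a root-n normal limit for $\theta_0$ itself. The user does not need to know which case applies.

## 6 Sharp Inference for an Arbitrary CETM

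Part 3 of Proposition 4 asks for one regular saddle point. For discrete covariates we can prove that one exists, however irregular $m_0$ is.

**Assumption 5 (Analytic control densities).** The covariate takes finitely many values. For $i=0,\dots,N$ and each $x$, the law $P_i^x$ has a density that is positive on $[0,1]$ and extends analytically to a neighborhood of $[0,1]$.

Finite mixtures of truncated normal laws are an example. The treated outcomes need not have densities.

**Theorem 5.** Under Assumptions 1, 3 and 5, each of the two unrestricted games has a saddle point in $\Phi_j\times\mathcal M_j$ for some finite $j$.

The reason is that each level set of an extremal CETM is the positivity set of a linear combination of the control densities. Such a set has a bounded number of components. Counting zeros in this way is a classical device in moment problems [18].

The index $j$ is unknown, but it can be selected from the first part of the sample. Let $\hat v_j$ be the value of the empirical game on $\Phi_j\times\mathcal M_j$, and put
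$$J=\lceil\log n\rceil,\qquad\hat\jmath=\min\{j\le J:|\hat v_j-\hat v_J|\le n^{-1/4}\}.$$
We make this selection separately for each game, and run the two steps of Section 5.1 on the selected classes.

**Theorem 6.** Under Assumptions 1, 3 and 5, the resulting estimators satisfy
$$\frac{\sqrt n(\hat U-U)}{\hat\sigma_U}\overset d\to N(0,1),\qquad\frac{\sqrt n(\hat L-L)}{\hat\sigma_L}\overset d\to N(0,1).$$
The interval (6) contains the identified set with asymptotic probability at least $1-\alpha$, and its length is $U-L+O_p(n^{-1/2})$. The length tends to zero if and only if Assumption 2 holds.

Analyticity cannot be replaced by any order of differentiability.

**Theorem 7.** Replace "analytic" by "infinitely differentiable" in Assumption 5. Then no estimator $\tilde U_n$ satisfies $\tilde U_n-U=O_p(n^{-1/2})$ at every law obeying Assumptions 1, 3 and 5. This holds for every $N\ge1$, even without covariates.

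## 7 Conclusion

Under full-support noise, the mixture assumption is exactly what point identification requires, but root-n normal inference does not need it. Replacing linear weights by convex multipliers gives one procedure that estimates the target mean when the assumption holds and bounds it otherwise.

The results have several limits.

- We assume bounded outcomes and known randomization probabilities.
- With continuous covariates, validity rests on the CETM lying in the working class, and exact sharpness rests on one saddle point lying in the working classes.
- As in [1], the normal limits hold at each fixed law. We do not claim uniformity over laws; see [19] for obstacles in related problems.
- We do not claim that the variance is minimal.

## References

1. Y. Zhang, Y. Liu and Z. Zhang. Constructing synthetic treatment groups without the mean exchangeability assumption. arXiv:2309.16409, 2023.
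2. C. Cinelli and J. Pearl. Generalizing experimental results by leveraging knowledge of mechanisms. *European Journal of Epidemiology*, 36, 2021.
3. P. Wu and X. Mao. The promises of multiple experiments: identifying joint distribution of potential outcomes. arXiv:2504.20470.
4. Y. Zhou. Transporting treatment effects with unobserved effect modifiers using aggregate trial data. arXiv:2612.45144.
5. M. Gechter. Generalizing the results from social experiments: theory and evidence from India. *Journal of Business & Economic Statistics*, 42, 2024.
6. P. Cross and C. Manski. Regressions, short and long. *Econometrica*, 70, 2002.
7. F. Molinari and M. Peski. Generalization of a result on "Regressions, short and long". *Econometric Theory*, 22, 2006.
8. X. D'Haultfœuille, C. Gaillac and A. Maurel. Partially linear models under data combination. *Review of Economic Studies*, 92, 2025.
9. P. Dworczak and G. Martini. The simple economics of optimal persuasion. *Journal of Political Economy*, 127, 2019.
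10. N. Kallus, X. Mao, M. Uehara and Z. Zhang. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.
11. A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara. Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
12. W. Ji, L. Lei and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
13. A. Shapiro. Asymptotics of minimax stochastic programs. *Statistics & Probability Letters*, 78, 2008.
14. A. Luedtke and M. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44, 2016.
15. A. Luedtke and A. Chambaz. Performance guarantees for policy learning. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 2020.
16. A. Voronin. Linear programming approach to partially identified econometric models. arXiv preprint, 2025.
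17. S. Athey and G. Imbens. Identification and inference in nonlinear difference-in-differences models. *Econometrica*, 74, 2006.
18. S. Karlin and W. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.
19. E. Smucler, J. Robins and A. Rotnitzky. On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.
20. L. Leskelä and M. Vihola. Conditional convex orders and measurable martingale couplings. *Bernoulli*, 23, 2017.
21. K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.
22. A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
23. Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

## Appendix A. Proofs of the Results in Section 4

We use two published results.

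*Measurable Strassen theorem [20].* Let $\mu_x$ and $\nu_x$ be probability kernels on $[0,1]$ such that $\mu_x\gamma\le\nu_x\gamma$ for every $x$ and every continuous convex $\gamma$. Then there is a kernel of couplings $(T,T')$ with $T\sim\mu_x$, $T'\sim\nu_x$ and $\mathbb E_x[T'\mid T]=T$.

*Minimax theorem [21].* Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $K'$ be a convex set. Let $F$ be concave and upper semicontinuous on $K$, and convex on $K'$. Then $\max_K\inf_{K'}F=\inf_{K'}\max_KF$.

### A.1 Proof of Theorem 1

By conditional Jensen's inequality, the CETM of any admissible law lies in $\mathcal C$. In particular $\mathcal C$ is nonempty.

Conversely, let $m\in\mathcal C$, and keep the law of $(D,A,X)$. In source $i$, apply the Strassen theorem to $Q_i^x$ and the law of $m(Y(0),x)$ under $P_i^x$. Given $X=x$, draw $Y(0)\sim P_i^x$. Then draw $Y(1)$ from the conditional law of $T'$ given $T=m(Y(0),x)$. Make both draws independently of $A$. In the target, draw $Y(0)\sim P_0^x$ and put $Y(1)=m(Y(0),x)$. This law induces $P$, has CETM $m$, and has target mean $\mathbb E[m\mid D=0]$.

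For $m\in\mathcal C$ we have $\inf_\phi\Psi(\phi,m)=\mathbb E[Im]$, attained at $\phi=0$. For $m\notin\mathcal C$, one of the countably many test functions $\gamma$ violates (1) for some $i$ on a set $S$ of positive probability. Large multiples of $\phi_i(t,x)=\gamma(t)1_S(x)$ then give $\inf_\phi\Psi(\phi,m)=-\infty$.

The set $\mathcal M_\infty$ is convex and weakly compact. The map $\Psi(\phi,\cdot)$ is concave and norm continuous, so it is weakly upper semicontinuous. Therefore
$$\mathcal C=\bigcap_\phi\{m:\Psi(\phi,m)\ge\mathbb E[Im]\}$$
is convex and weakly compact, and the identified set is a closed interval. The minimax theorem gives (3). The same argument applies to the lower game, and to any other bounded linear objective in place of $\mathbb E[Im]$. ∎

### A.2 Proof of Theorem 2

*Part 1.* Let $m,m'\in\mathcal C$. Then $P_i^x(m-m')=0$ for $i\ge1$, and $|m-m'|\le1$. Hence $P_0^x(m-m')\le\|P_0^x-\sum_iw_iP_i^x\|_1$ for every $w$. Minimize over $w$ and integrate.

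*Part 2.* Sufficiency follows from part 1. For necessity, Assumption 3 gives $0<m_0<1$ almost surely. It also makes Jensen's inequality strict, so for almost every $x$,
$$s_i(c,x):=\int(t-c)_+\,Q_i^x(dt)-P_i^x(m_0-c)_+>0\qquad\text{for all }c\in(0,1). \tag{7}$$
This function is continuous in $c$.

Let $p_i\le1$ be jointly measurable densities of $P_i^x$ with respect to $\bar P^x=\sum_{i=0}^NP_i^x$. For rational $\delta\in(0,1/4)$, put $S_\delta=\{2\delta\le m_0\le1-2\delta\}$. Let $h_\delta(\cdot,x)$ be the residual from projecting $p_01_{S_\delta}$ on the span of $p_11_{S_\delta},\dots,p_N1_{S_\delta}$ in $L^2(\bar P^x)$. The pseudo-inverse of the Gram matrix gives measurable coefficients. Thus $h_\delta$ is jointly measurable and is bounded by a finite measurable function of $x$. By construction,
$$P_i^xh_\delta=0\quad(i\ge1),\qquad P_0^xh_\delta=\bar P^xh_\delta^2.$$

Suppose that $h_\delta(\cdot,x)=0$ for every $\delta$. The sets $\{w:p_0=\sum_iw_ip_i\text{ a.e. on }S_\delta\}$ are then nonempty affine subspaces of $\mathbb R^N$ that decrease as $\delta\downarrow0$. They eventually stabilize, so Assumption 2 holds at $x$.

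Consequently, if Assumption 2 fails, there is a $\delta$ such that $P_0^xh_\delta>0$ on a set of positive probability. Multiply $h_\delta$ by a positive measurable function of $x$ to obtain a function $h$ with
$$|h(y,x)|\le\min\Big\{\delta,\ \min_i\min_{c\in[\delta,1-\delta]}s_i(c,x)\Big\}.$$
We check that $m_0+h\in\mathcal C$. It takes values in $[0,1]$, and its mean in each source is unchanged. For $\gamma(t)=(t-c)_+$ there are three cases.

- If $c\in[\delta,1-\delta]$, the left side of (1) grows by at most $s_i(c,x)$.
- If $c<\delta$, it changes by $P_i^xh=0$.
- If $c>1-\delta$, it does not change.

Hence $U\ge\theta_0+\mathbb E[h\mid D=0]>\theta_0\ge L$.

*Part 3.* Let $|h|\le1$, and suppose that $P_i^xh=0$ for $i\ge1$ and almost every $x$. In every population, add the signed measure $\pm\epsilon h(y,x)\operatorname{sgn}(t-\frac12)\,dt$ to the conditional law of $Y(1)$ given $Y(0)=y$ and $X=x$. The result is a probability law. Each $Q_i^x$ with $i\ge1$ is unchanged, and the CETM becomes $m_0\pm\epsilon h/4$. Thus $U-L\ge\frac\epsilon2\mathbb E[h\mid D=0]$.

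Let $w$ range over bounded measurable functions. The supremum of $\mathbb E[h\mid D=0]$ over the above $h$ equals
$$\max_{|h|\le1}\inf_w\mathbb E\Big[\Big(P_0^X-\sum_iw_i(X)P_i^X\Big)h\ \Big|\ D=0\Big].$$
The unit ball of $L^\infty$ is weak-star compact, so the minimax theorem lets us exchange the two operations. The result is at least $\kappa$. ∎

## Appendix B. Proofs of the Results in Section 5

### B.1 The Working Classes

We use the following facts from [22, Sections 2.5.2, 2.7 and 2.14].

- A Hölder ball of order $s$ on $[0,1]^k$ has supremum-norm entropy $O(\varepsilon^{-k/s})$.
- Monotone functions with values in $[0,1]$ have $L^2$ bracketing entropy $O(1/\varepsilon)$ under every law.
- A bounded class with a finite bracketing integral is Donsker, and $\sqrt n\,\mathbb E\sup|\mathbb P_n-P|$ is at most a constant times that integral.

Probabilities are outer probabilities where measurability is in doubt.

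Let $\Lambda\ge1$ be a common Lipschitz constant for $\Phi$. If $\|\phi-\phi'\|_\infty\le\varepsilon$ and $0\le l\le m\le u\le1$, then
$$|\psi(Z;\phi,m)-\psi(Z;\phi',l)|\le C\{\varepsilon+\Lambda(1-A)(u-l)(Y,X)\}.$$
So a net for $\Phi$ and brackets for $\mathcal M$ give brackets for the scores.

For the Hölder classes, the bracketing entropy is $O(\varepsilon^{-(d+1)/s})$, and the exponent is less than 2. For $\Phi_j\times\mathcal M_j$, write a function of bounded variation as a difference of monotone functions. The bracketing entropy of the scores is then at most $Cj^2/\varepsilon$, and their envelope is $Cj$. Hence
$$\mathbb E\sup_{\Phi_j\times\mathcal M_j}|\Psi_n-\Psi|\le Cj^{3/2}n^{-1/2}. \tag{8}$$
In both cases $\Phi$ is compact by the Arzelà–Ascoli theorem, and Assumption 4 holds.

### B.2 Proof of Theorem 3

We treat the upper game, since the lower game is identical. Put $v=\rho\bar U$. The minimax theorem, applied to $-\Psi$ with $K=\Phi$, gives $v=\sup_m\min_\phi\Psi$. The key step is that the first-order errors of the two players cancel.

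**Lemma 8.** Under Assumption 4, $\Psi(\hat\phi,\hat m)-v=o_p(n^{-1/2})$.

*Proof.* For $\varepsilon>0$ define the nonempty sets
$$\Phi^\varepsilon=\{\phi\in\Phi:\sup_m\Psi(\phi,m)\le v+\varepsilon\},\qquad\mathcal M^\varepsilon=\{m\in\mathcal M:\min_\phi\Psi(\phi,m)\ge v-\varepsilon\}.$$

Fix $\delta>0$, and cover $\mathcal M$ by finitely many sets of diameter at most $\delta$. Discard each set that is disjoint from $\mathcal M^{\varepsilon'}$ for some $\varepsilon'>0$. Only finitely many sets are discarded, so there is an $\varepsilon>0$ such that $\mathcal M^\varepsilon$ misses all of them. Each point of $\mathcal M^\varepsilon$ is then within $\delta$ of a point of $\mathcal M^{\varepsilon'}$, for every $\varepsilon'>0$. After decreasing $\varepsilon$, the same holds for $\Phi$.

Let $\Delta_n=\Psi_n-\Psi$. By (4),
$$\sup_m\Psi(\hat\phi,m)-\min_\phi\Psi(\phi,\hat m)\le2\sup|\Delta_n|+1/n=o_p(1). \tag{9}$$
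The first term on the left is at least $v$, and the second is at most $v$. So with probability tending to one, $\hat\phi\in\Phi^\varepsilon$ and $\hat m\in\mathcal M^\varepsilon$. On this event, choose $\phi'\in\Phi^{1/n}$ within $\delta$ of $\hat\phi$, and $m'\in\mathcal M^{1/n}$ within $\delta$ of $\hat m$.

Inequality (4) also gives
$$\Psi_n(\hat\phi,m')-1/n\le\Psi_n(\hat\phi,\hat m)\le\Psi_n(\phi',\hat m)+1/n.$$
Since $\Psi(\hat\phi,m')\ge v-1/n$ and $\Psi(\phi',\hat m)\le v+1/n$, it follows that
$$\Delta_n(\hat\phi,m')-\Delta_n(\hat\phi,\hat m)-\frac2n\ \le\ \Psi(\hat\phi,\hat m)-v\ \le\ \Delta_n(\phi',\hat m)-\Delta_n(\hat\phi,\hat m)+\frac2n.$$

In each difference, the two scores are within $C\delta$ of each other in $L^2(P)$. Let $W_n(\delta)$ be the supremum of such increments of $\Delta_n$ in absolute value. A Donsker class is asymptotically equicontinuous, so for every $\eta>0$,
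$$\lim_{\delta\downarrow0}\limsup_n\Pr\{\sqrt n\,W_n(\delta)>\eta\}=0.$$
Since $\delta$ was arbitrary, the lemma follows. ∎

Now put $\zeta=\hat\psi-\bar UI$, so that
$$\hat U-\bar U=\mathbb P_n'\zeta/\mathbb P_n'I.$$
Given the first part of the sample, the summands are i.i.d. and uniformly bounded. Their mean $P\zeta$ is $o_p(n^{-1/2})$ by Lemma 8. Since $\mathbb P_n'I\to\rho$, we obtain $\hat U-\bar U=O_p(n^{-1/2})$.

Suppose that the game is nondegenerate. The continuous map $\phi\mapsto\mathbb E[A\phi_D(Y,X)^2]$ is positive on the set of minimizers. By compactness, it is at least some $c>0$ on $\Phi^\varepsilon$ for small $\varepsilon$. On treated units $\zeta=\hat\phi_D/e_D$. Hence (9) gives $P\zeta^2\ge c$ with probability tending to one.

The Berry–Esseen theorem, applied conditionally on the first part, now yields
$$\sqrt n\,\mathbb P_n'\zeta/(P\zeta^2)^{1/2}\overset d\to N(0,1).$$
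Conditional Chebyshev's inequality and the consistency of $\hat U$ give $\hat\sigma_U^2=P\zeta^2/\rho^2+o_p(1)$. This proves (5). The coverage statement follows from a union bound.

Finally, suppose that every $Q_i^x$ has support $[0,1]$ and that some minimizer $\phi$ vanishes on treated units. By continuity in $t$, $\phi_i(\cdot,x)\equiv0$ for every $i$ and almost every $x$. Since $1\in\mathcal M$, we get $v=\sup_m\mathbb E[Im]=\rho$, so $\bar U=1$. In the lower game the same argument gives $\bar L=0$. ∎

### B.3 Proof of Proposition 4

*Part 1.* For $m\in\mathcal C\cap\mathcal M$ and every $\phi$, we have $\Psi(\phi,m)\ge\mathbb E[Im]$. Hence $\bar U\ge\mathbb E[m\mid D=0]$. Take $m=m_0$, and argue likewise for $\bar L$.

*Part 2.* Since $g_i(x)=P_i^xm_0$, Assumption 2 gives, for every $m$,
$$\Psi(\phi^w,m)=\mathbb E\Big[\pi_0(X)\Big\{P_0^Xm+\sum_iw_i(X)P_i^X(m_0-m)\Big\}\Big]=\rho\theta_0.$$
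Thus $\bar U\le\theta_0$. In the lower game, $-\phi^w$ gives $\bar L\ge\theta_0$. Combine these with part 1.

*Part 3.* The saddle point inequalities remain true on the smaller classes.

*Part 4.* Let $F_j(m)$ be the minimum of $\Psi(\cdot,m)$ over the multiplier class of radius $j$. The functions $F_j$ are continuous and decrease in $j$. They equal $\mathbb E[Im]$ on $\mathcal C$.

For $m\notin\mathcal C$, take $\gamma$ and $S$ from Appendix A.1. Approximate $\gamma$ uniformly by smooth convex functions vanishing at 0. Approximate $1_S$ in $L^1(P)$ by smooth nonnegative functions. The constraint is still violated by a close enough approximation, and scaling it shows that $F_j(m)\to-\infty$.

The Hölder class $\mathcal M$ is compact. Let $m$ be a limit point of maximizers $m_j$ of $F_j$. Then $F_l(m)\ge\lim_jF_j(m_j)\ge\rho\theta_0$ for every $l$. Hence $m\in\mathcal C$ and $\lim_jF_j(m_j)\le\mathbb E[Im]$. Part 1's argument gives the reverse inequality for every member of $\mathcal C\cap\mathcal M$. The lower endpoint is treated in the same way. ∎

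## Appendix C. Proofs of the Results in Section 6

### C.1 Proof of Theorem 5

The games separate over the finitely many covariate values. Fix one value and drop it from the notation. Let $p_i$ now denote the Lebesgue densities. After rescaling $\phi_i$ by $\pi_i/\pi_0$, each game is equivalent to one with payoff
$$\int rm\,dy+\Gamma(\phi,m),\qquad\Gamma(\phi,m)=\sum_i\{Q_i\phi_i-P_i\phi_i(m)\},$$
where $r=\pm p_0$. We allow $r$ to be any analytic function. Adding constants to the $\phi_i$ changes nothing. Maximizing over $m$ pointwise gives
$$B(\phi)=\sum_iQ_i\phi_i+\int_0^1\max_{t\in[0,1]}\Big\{tr(y)-\sum_i\phi_i(t)p_i(y)\Big\}dy.$$
By Appendix A.1, $\inf_\phi B(\phi)=u:=\max_{m\in\mathcal C}\int rm$.

*Step 1: the slopes at $1/2$ are bounded.* Let $B(\phi)\le u+1$. Then $\Gamma(\phi,m)\le C_0:=u+1+\int|r|$ for all $m$.

Let $\omega_i$ be the right derivative of $\phi_i$, and let $\nu_i=d\omega_i$ on $(0,1)$. With $s_i$ from (7),
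$$0\le\Gamma(\phi,m_0)=\sum_i\int s_i\,d\nu_i\le C_0.$$
Hence $\nu_i([\delta,1-\delta])\le C_\delta$ for each $\delta>0$, where $C_\delta$ does not depend on $\phi$.

Let $\mathcal N=\{c\in\mathbb R^N:\sum_ic_ip_i=0\}$. For $c\in\mathcal N$ we have $\sum_ic_ig_i=\sum_ic_iP_im_0=0$. So adding $c_it$ to $\phi_i$ leaves $\Gamma$ unchanged. We may therefore assume that $b=(\omega_i(1/2))_{i\le N}$ is orthogonal to $\mathcal N$.

Recall that $S_\delta=\{2\delta\le m_0\le1-2\delta\}$. The subspaces $\{c:\sum_ic_ip_i=0\text{ a.e. on }S_\delta\}$ decrease to $\mathcal N$ as $\delta\downarrow0$. They therefore equal $\mathcal N$ for some fixed $\delta<1/4$. For this $\delta$ there is a $c_1>0$ such that
$$\int_{S_\delta}\Big|\sum_ib_ip_i\Big|\ge c_1|b|\qquad\text{whenever }b\perp\mathcal N.$$

Take $h=-\delta1_{S_\delta}\operatorname{sgn}(\sum_ib_ip_i)$. On $S_\delta$, both $m_0$ and $m_0+h$ lie in $[\delta,1-\delta]$. Thus $|\phi_i(m_0+h)-\phi_i(m_0)-b_ih|\le C_\delta$, and
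$$C_0\ge\Gamma(\phi,m_0+h)\ge\delta c_1|b|-NC_\delta.$$
So $|b|\le C_1$ for a constant $C_1$ that does not depend on $\phi$.

*Step 2: a Lipschitz minimizer exists.* Put
$$\Lambda=\frac{\|r\|_\infty+C_1\sum_{i\ge1}\|p_i\|_\infty}{\min_{i\ge1}\min_yp_i(y)}\ge C_1.$$
Let $\tilde\phi_i$ agree with $\phi_i$ at $1/2$ and have derivative $\omega_i$ clipped to $[-\Lambda,\Lambda]$. Then $\tilde\phi_i$ is convex and $\tilde\phi_i\le\phi_i$.

Consider the concave function $t\mapsto tr(y)-\sum_i\tilde\phi_i(t)p_i(y)$. For $t>1/2$, all clipped derivatives are at least $-C_1$. If one of them equals $\Lambda$, the slope of this function is nonpositive by the choice of $\Lambda$. Symmetrically, the slope is nonnegative at any $t<1/2$ where one of them equals $-\Lambda$.

The maximum over $t$ is therefore attained on the closed interval around $1/2$ where $\tilde\phi=\phi$. It follows that $B(\tilde\phi)\le B(\phi)$. So $B$ has a minimizing sequence of $\Lambda$-Lipschitz multipliers. By the Arzelà–Ascoli theorem it has a $\Lambda$-Lipschitz minimizer $\phi^*$, normalized to vanish at 0.

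*Step 3: a maximizer of bounded variation exists.* Let $m^*$ maximize $\int rm$ over $\mathcal C$. Then $(\phi^*,m^*)$ is a saddle point, because $B(\phi^*)=u$ and $\Gamma(\phi,m^*)\ge0$ for all $\phi$. Let $\omega_i^*$ be the right derivative of $\phi_i^*$, and put $r_t=r-\sum_i\omega_i^*(t)p_i$. Up to a constant, the payoff against $\phi^*$ is
$$\int_0^1\!\!\int_0^1r_t(y)\,1\{m(y)>t\}\,dt\,dy. \tag{10}$$

First suppose that $r$ is not in the span of $p_1,\dots,p_N$. Then every $r_t$ is a nonzero element of the finite-dimensional space spanned by $r,p_1,\dots,p_N$.

The nonzero elements of this space have at most $k$ zeros in $[0,1]$, for some finite $k$. Otherwise there would be unit-norm elements with more and more zeros. A subsequence would converge uniformly on a complex neighborhood of $[0,1]$ to a nonzero analytic function, which contradicts Hurwitz's theorem.

Thus $r_t(y)\ne0$ for almost every $(t,y)$. Since $r_t(y)$ is nonincreasing in $t$, the maximizer of (10) is unique almost everywhere and equals
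$$m^*(y)=\int_0^11\{r_t(y)>0\}\,dt.$$
Each indicator has total variation at most $2k$ in $y$, so the same bound holds for $m^*$.

Now suppose that $r$ lies in the span of $p_1,\dots,p_N$. Then $\int rm$ is constant on $\mathcal C$, so every element of $\mathcal C$ is a maximizer. Apply the previous case to a monomial outside the span. This produces an element of $\mathcal C$ with bounded variation.

Taking $j$ large enough for all covariate values and both games completes the proof. ∎

### C.2 Proof of Theorem 6

Let $v_j$ be the value of the upper game on $\Phi_j\times\mathcal M_j$. By Theorem 5 and part 3 of Proposition 4, $v_j=\rho U$ for all large $j$. Let $j^*$ be the first index with $v_j=\rho U$.

The classes are nested, so (8) gives
$$\max_{j\le J}|\hat v_j-v_j|=O_p(J^{3/2}n^{-1/2})=o_p(n^{-1/4}).$$
With probability tending to one, $j^*$ passes the selection rule and each of the finitely many smaller indices fails it. Hence $\Pr(\hat\jmath=j^*)\to1$. The same holds for the lower game.

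Assumption 3 gives each $Q_i^x$ full support. If $U=1$, some $m\in\mathcal C$ would equal 1 almost everywhere, because the target densities are positive. Every $Q_i^x$ would then have mean 1, which is impossible. So $U<1$, and similarly $L>0$.

Theorem 3 at the fixed index $j^*$ now gives the limits, the coverage and the length. The last claim is part 2 of Theorem 2. ∎

### C.3 Proof of Theorem 7

The proof combines a random-sign testing bound of the kind in [23] with Baire's theorem. Here $n$ denotes the total sample size.

Let $X$ be constant, and fix the law of $(D,A)$. Let $Y(1)$ be uniform and independent of everything else. Let $Y(0)$ be uniform in every source and have density $1+f$ in the target. Assumptions 1 and 3 hold.

By Theorem 1, $U$ is the largest value of $\mathbb E[\{1+f(Y(0))\}Y(1)]$ over couplings of two uniform laws. The comonotone coupling of the two factors attains it, and this gives
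$$U(f)=\frac12+\frac14\iint|f(y)-f(y')|\,dy\,dy'.$$

Let $\mathcal S_0$ be the space of smooth functions that have integral zero and vanish near 0. Let $\mathcal S$ be its closure in $C^\infty[0,1]$, and put $\mathcal O=\{f\in\mathcal S:\|f\|_\infty<1/2\}$. As an open subset of a Fréchet space, $\mathcal O$ is a Baire space.

Suppose that $\tilde U_n$ is root-n consistent at every $f\in\mathcal O$. Then the sets
$$E_M=\big\{f\in\mathcal O:\ \Pr\nolimits_f\{\sqrt n\,|\tilde U_n-U(f)|>M\}\le1/4\text{ for all }n\ge M\big\},\qquad M\in\mathbb N,$$
cover $\mathcal O$. They are relatively closed, because $U(f)$ is continuous and, for fixed $n$, the sample law is continuous in total variation. Some $E_M$ therefore contains a neighborhood of a point $f_0\in\mathcal S_0$. Say $f_0$ vanishes on $[0,\eta]$.

Fix a nonzero smooth function $\beta$ with compact support in $(0,1)$, with $\int\beta=0$ and $|\beta|\le1$. Split $[0,\eta]$ into $K$ equal intervals, and let $\beta_k$ be the copy of $\beta$ on the $k$th interval. For $\sigma\in\{\pm1\}^K$ put
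$$f_\sigma=f_0+a\sum_k\sigma_k\beta_k,\qquad a=\frac{K^{1/4}}{2\sqrt n}.$$

By Jensen's inequality, the part of the double integral with exactly one variable in $[0,\eta]$ does not decrease when $f_0$ is replaced by $f_\sigma$. The part with both variables in $[0,\eta]$ grows from zero to at least $\eta\int|f_\sigma-f_0|$. Hence
$$U(f_\sigma)-U(f_0)\ge\frac14\,a\,\eta^2\int|\beta|.$$
Fix $K$ so large that the right side exceeds $2M/\sqrt n$. With $K$ fixed, $f_\sigma\to f_0$ in $C^\infty$ as $n\to\infty$. So all $f_\sigma$ lie in $E_M$ for large $n$.

Let $\chi^2$ be the divergence of the uniform mixture of the sample laws under the $f_\sigma$ from the sample law under $f_0$. Let $\sigma$ and $\sigma'$ be independent uniform sign vectors. Since $\int\beta_k^2\le1/K$,
$$1+\chi^2=\mathbb E\Big(1+\rho a^2\sum_k\sigma_k\sigma_k'\int\beta_k^2\Big)^n\le\exp\Big(\frac{n^2a^4}{2K}\Big)=e^{1/32}.$$
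The total variation distance between the two laws is therefore less than $0.1$.

However, for large $n$ the event $\{\sqrt n\,|\tilde U_n-U(f_0)|\le M\}$ has probability at least $3/4$ under $f_0$ and at most $1/4$ under every $f_\sigma$. This is a contradiction. ∎
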